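# A SHORT PROOF OF THE DISTANCE FORMULA FOR SOLVABILITY IN LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear optimization problem in $\mathbb R^n$ with arbitrarily many constraints, lying at finite distance from the boundary of the set of consistent problems. Cánovas, López, Parra, and Toledo expressed its distance to the boundary of the set of solvable problems as the smaller of two finite-dimensional distances. Their formula holds when the problem is a limit of solvable ones, when the two distances differ, or when their common value is at least the norm of the cost vector. We give a short proof covering all three cases. It uses only elementary convexity in finite dimensions, and it requires neither duality theory nor a characterization of the ill-posed problems. The idea is to regard the two distances as the distances from the origin to the boundaries of two nested convex sets, and to translate the data by a nearest point of the union of these boundaries.

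**Key words.** distance to ill-posedness, solvability, stability, separation, linear semi-infinite programming

**AMS subject classifications.** 90C34, 90C31, 15A39, 52A20

## 1. Introduction

The smallest perturbation that changes the qualitative status of an optimization problem is a standard measure of its conditioning. For consistency, this quantity was studied by Renegar [12], [13] and Freund and Vera [9] in the conic setting, and by Cánovas, López, Parra, and Toledo [2], [5] for semi-infinite systems. Its counterpart for solvability enters Lipschitz estimates for the optimal value [6], [7].

We deal with problems of the form

$$
\pi:\qquad \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T, \tag{1}
$$

where $c,x,a_t\in\mathbb R^n$, $b_t\in\mathbb R$, the prime denotes transposition, and $T$ is any nonempty set. We write $\pi=(c,\sigma)$, with $\sigma$ the constraint system. For fixed $n$ and $T$, let $\Pi$ be the set of all these problems. Let $\Pi_c$ be the subset of *consistent* problems (those having a feasible point) and $\Pi_s$ the subset of *solvable* ones (those having an optimal point). The topology of $\Pi$ is given by the extended distance

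$$
\delta(\pi_1,\pi):=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|(a_t^1,b_t^1)-(a_t,b_t)\|\Big\},\tag{2}
$$

with the norms specified in section 2. The quantity of interest is $\delta(\pi,\operatorname{bd}\Pi_s)$.

For finite $T$, solvability amounts to primal and dual consistency. The distance from a solvable problem to unsolvability then follows from [9], [13]; see also [8]. This reduction fails for infinite $T$. The general formula is the main theorem of [3], restated with its hypotheses as Theorem 1 below. It also covers many unsolvable problems.

The proof in [3] is the only proof of the full statement known to us. It treats several regions of $\Pi$ separately, and rests on earlier descriptions of $\operatorname{int}\Pi_s$, $\operatorname{bd}\Pi_c$, and $\operatorname{bd}\Pi_s$ from [1], [2], [4]. The proof given here uses none of these results. A single choice of translation vector serves for solvable, unbounded, and inconsistent problems alike.

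Section 2 fixes the notation and proves two elementary lemmas. Section 3 contains the theorem and its proof. Section 4 shows by examples where the hypotheses are needed. Section 5 compares the argument with the original one and identifies the borrowed ingredients.

## 2. Preliminaries

The symbols $\operatorname{int}$, $\operatorname{ri}$, $\operatorname{cl}$, $\operatorname{bd}$, $\operatorname{ext}$, and $\operatorname{conv}$ stand for interior, relative interior, closure, boundary, exterior, and convex hull. The distance to the empty set is $+\infty$.

Fix any norm in $\mathbb R^{n+1}$, and give $\mathbb R^n$ the norm

$$
\|a\|:=\min_{b\in\mathbb R}\|(a,b)\|.\tag{3}
$$

In [3] it is assumed that $\|(a,b)\|=\|(a,-b)\|$, and $\|a\|$ is defined as $\|(a,0)\|$. This is a special case of (3), since $(a,0)$ is the midpoint of $(a,b)$ and $(a,-b)$. In either space, $d$ is the associated distance, $B$ is the closed unit ball, and $\|\cdot\|_*$ is the dual norm.

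Put $e:=(0_n,1)$. With $\pi$ we associate the convex sets

$$
H:=\operatorname{conv}\{(a_t,b_t):t\in T\}-\mathbb R_+e,\qquad
Z:=\operatorname{conv}\big(\{a_t:t\in T\}\cup\{-c\}\big),\qquad
K:=Z\times\mathbb R .
$$

The set $Z$ is called $Z^-$ in [3]. Since $\operatorname{bd}K=(\operatorname{bd}Z)\times\mathbb R$, the definitions give

$$
H\subset K,\qquad d(0,\operatorname{bd}K)=d(0,\operatorname{bd}Z).\tag{4}
$$

Finally, let $\Pi_\infty:=\{\pi\in\Pi:\delta(\pi,\operatorname{bd}\Pi_c)=+\infty\}$. If $\pi\notin\Pi_\infty$, then no problem at finite distance from $\pi$ belongs to $\Pi_\infty$.

The only results we quote are the following facts about a nonempty convex set $X\subset\mathbb R^k$; see [14, sects. 6, 8, and 11].

* **(F1)** If $0\notin\operatorname{int}X$, some $y\ne0$ satisfies $y'x\ge0$ on $X$. If $0\notin\operatorname{cl}X$, some $y$ satisfies $y'x\ge1$ on $X$.
* **(F2)** $\operatorname{ri}X$ is dense in $\operatorname{cl}X$.
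* **(F3)** If $X$ is closed and unbounded, it contains a half-line.

By (F1), every $w\in\operatorname{bd}X$ is a limit of exterior points of $X$: apply it to $X-w$ and take $w-\varepsilon y$ with $\varepsilon\downarrow0$.

The first lemma collects the tests for solvability that we need.

**LEMMA 1.** *Let $\pi\in\Pi\setminus\Pi_\infty$.*

(a) *If $\varepsilon e\in H$ for some $\varepsilon>0$, then $\pi$ is inconsistent.*

(b) *If $0\in\operatorname{ext}Z$, then $\pi$ is unsolvable.*

(c) *If $0\in\operatorname{ext}H$, then $\pi$ is consistent.*

(d) *If $0\in\operatorname{ext}H$ and $0\in\operatorname{ri}Z$, then $\pi$ is solvable.*

*Proof.* (a) A feasible $x$ would satisfy $a'x\ge b$ for all $(a,b)\in H$, giving $0\ge\varepsilon$.

(b) By (F1), some $y$ satisfies $a_t'y\ge1$ for all $t$ and $c'y\le-1$. Adding $y$ to any feasible point gives a better feasible point.

(c) As $\pi\notin\Pi_\infty$, some consistent problem lies at finite distance from $\pi$. If $x_0$ is feasible for that problem, there is $\kappa>0$ with $a_t'x_0-b_t\ge-\kappa$ for all $t$. By (F1), there is $(y,s)$ with $a'y-bs\ge1$ for all $(a,b)\in H$. Letting $b\to-\infty$ shows that $s\ge0$. Therefore

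$$
a_t'(x_0+\kappa y)-b_t(1+\kappa s)\ge-\kappa+\kappa=0\qquad(t\in T),
$$

and $(x_0+\kappa y)/(1+\kappa s)$ is feasible for $\pi$.

(d) Let $L$ be the linear span of $Z$. Projecting $x$ orthogonally onto $L$ changes neither $c'x$ nor any $a_t'x$. By (c) there is thus a feasible $\bar x\in L$, and it suffices to minimize $c'x$ over the closed convex set

$$
S:=\{x\in L:\ x\text{ feasible},\ c'x\le c'\bar x\}.
$$

If $S$ contained a half-line with direction $y\in L\setminus\{0\}$, then $a_t'y\ge0$ for all $t$ and $-c'y\ge0$. Hence $z'y\ge0$ on $Z$. This is impossible, because $Z$ is a neighborhood of $0$ in $L$ and so contains $-\varepsilon y$ for small $\varepsilon>0$. By (F3), $S$ is compact, and the minimum is attained. □

The second lemma says that a small perturbation of a convex set does not change the position of the origin relative to it.

**LEMMA 2.** *Let $X,Y\subset\mathbb R^k$ be nonempty and convex, with $X\subset Y+rB$ and $Y\subset X+rB$, where $0\le r<d(0,\operatorname{bd}X)$. If $0$ is exterior (respectively, interior) to $X$, then it is exterior (respectively, interior) to $Y$.*

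*Proof.* Take $r<\rho<d(0,\operatorname{bd}X)$. The ball $\rho B$ is connected and misses $\operatorname{bd}X$. If $0\in\operatorname{ext}X$, then $\rho B$ misses $X$, so all points of $Y$ have norm at least $\rho-r$.

If $0\in\operatorname{int}X$, then $\rho B\subset Y+rB$. Were $0\notin\operatorname{int}Y$, (F1) would give $y\neq0$ with $y'v\ge0$ on $Y$. Taking the infimum of this functional on both sides of the inclusion would yield $-\rho\|y\|_*\ge-r\|y\|_*$, a contradiction. □

## 3. The distance formula

For a given $\pi$, write

$$
h:=d(0,\operatorname{bd}H),\qquad k:=d(0,\operatorname{bd}Z),\qquad \alpha:=\min\{h,k\}.
$$

**THEOREM 1** (Cánovas, López, Parra, and Toledo [3, Thm. 1]). *Let $\pi=(c,\sigma)\in\Pi\setminus\Pi_\infty$ satisfy at least one of the conditions*

(i) $\pi\in\operatorname{cl}\Pi_s$;

(ii) $h\ne k$;

(iii) $h=k\ge\|c\|$.

*Then*

$$
\delta(\pi,\operatorname{bd}\Pi_s)=\min\{d(0,\operatorname{bd}H),\ d(0,\operatorname{bd}Z)\}.\tag{5}
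$$

*Proof.* Combine Theorems 2 and 3 below. □

*Remark* 1. In [3], condition (ii) also requires $\pi\in\operatorname{ext}\Pi_s$. In view of (i), the two formulations are equivalent.

We begin with the lower bound, which needs none of (i)–(iii).

**THEOREM 2.** *Every $\pi\in\Pi\setminus\Pi_\infty$ satisfies $\delta(\pi,\operatorname{bd}\Pi_s)\ge\alpha$.*

*Proof.* We may assume $\alpha>0$, so that the origin lies on neither $\operatorname{bd}H$ nor $\operatorname{bd}Z$. Let $U:=\{\pi_1:\delta(\pi_1,\pi)<\alpha\}$, an open set. Take $\pi_1\in U$, with associated sets $H_1$ and $Z_1$. Forming convex combinations with the same weights in both problems shows that Lemma 2 applies to $(H,H_1)$ and to $(Z,Z_1)$, with $r=\delta(\pi_1,\pi)$.

If $0\in\operatorname{int}H$ or $0\in\operatorname{ext}Z$, the same thus holds throughout $U$, and $U$ misses $\Pi_s$ by Lemma 1(a),(b). Otherwise $0\in\operatorname{ext}H$ and $0\in\operatorname{int}Z$. This again holds throughout $U$, and $U\subset\Pi_s$ by Lemma 1(d). In both cases $U$ misses $\operatorname{bd}\Pi_s$. □

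For the upper bound we translate the data. Given $w=(u,\beta)\in\mathbb R^n\times\mathbb R$, let

$$
\sigma_w:=\{(a_t-u)'x\ge b_t-\beta,\ t\in T\},\qquad \pi_w:=(c+u,\sigma_w).
$$

By (2) and (3), $\delta(\pi_v,\pi_w)=\|v-w\|$. The sets associated with $\pi_w$ are $H-w$, $Z-u$, and $K-w$. For $\pi\notin\Pi_\infty$, Lemma 1 applied to $\pi_v$ therefore reads as follows:

$$
\begin{aligned}
v\in H-\varepsilon e\ \text{ for some }\varepsilon>0&\ \Longrightarrow\ \pi_v\notin\Pi_c, &&\text{(6a)}\\
v\in\operatorname{ext}K&\ \Longrightarrow\ \pi_v\notin\Pi_s, &&\text{(6b)}\\
v\in\operatorname{ext}H&\ \Longrightarrow\ \pi_v\in\Pi_c, &&\text{(6c)}\\
v\in\operatorname{ri}K\cap\operatorname{ext}H&\ \Longrightarrow\ \pi_v\in\Pi_s. &&\text{(6d)}
\end{aligned}
$$

Roughly speaking, the solvable translates fill the region between the nested sets $H$ and $K$. The next lemma examines the two walls of this region.

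**LEMMA 3.** *Let $\pi\in\Pi\setminus\Pi_\infty$ and $w\in\operatorname{bd}H\cup\operatorname{bd}K$.*

(a) *$\pi_w$ is a limit of unsolvable problems.*

(b) *If $w$ lies on only one of the two boundaries, then $\pi_w\in\operatorname{bd}\Pi_s$.*

(c) *If $w\in\operatorname{bd}H$, then $(0_n,\sigma_w)\in\operatorname{bd}\Pi_s$.*

*Proof.* (a) If $w\in\operatorname{bd}H$, it is a limit of points as in (6a). If $w\in\operatorname{bd}K$, it is a limit of points as in (6b).

(b) By (a) and (6d), it suffices to approximate $w$ by points of $\operatorname{ri}K\cap\operatorname{ext}H$. We use the inclusion $H\subset K$.

If $w\in\operatorname{bd}H\setminus\operatorname{bd}K$, then $w\in\operatorname{int}K$. Approximate $w$ by exterior points of $H$. These eventually lie in $\operatorname{int}K$.

If $w\in\operatorname{bd}K\setminus\operatorname{bd}H$, then $w\in\operatorname{ext}H$. Approximate $w$ by points of $\operatorname{ri}K$, using (F2). These eventually lie in $\operatorname{ext}H$.

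(c) By (6a) and (6c), $\sigma_w$ is a limit of inconsistent systems and also of consistent ones. With cost vector zero, consistency and solvability coincide. □

**THEOREM 3.** *Under the hypotheses of Theorem 1, $\delta(\pi,\operatorname{bd}\Pi_s)\le\alpha$.*

*Proof.* We may assume $\alpha<+\infty$. Let $w$ be a point of least norm in the closed set $\operatorname{bd}H\cup\operatorname{bd}K$, chosen in $\operatorname{bd}H$ if $h=k$. By (4), $\|w\|=\alpha$.

Under (i), the path $\pi_{\lambda w}$, $0\le\lambda\le1$, starts in $\operatorname{cl}\Pi_s$. By Lemma 3(a) it ends in $\operatorname{cl}(\Pi\setminus\Pi_s)$. Being connected, it meets $\operatorname{bd}\Pi_s$, and all its points are within $\alpha$ of $\pi$.

Under (ii), $w$ cannot lie on both boundaries, since that would force $h=k=\alpha$. By Lemma 3(b), $\pi_w\in\operatorname{bd}\Pi_s$, and $\delta(\pi_w,\pi)=\alpha$.

Under (iii), Lemma 3(c) gives $(0_n,\sigma_w)\in\operatorname{bd}\Pi_s$. The distance from this problem to $\pi$ is $\max\{\|c\|,\alpha\}=\alpha$. □

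This completes the proof of Theorem 1. The general bounds of [3, Thm. 5] follow with no further work.

**COROLLARY 1.** *Every $\pi\in\Pi\setminus\Pi_\infty$ satisfies $\min\{h,k\}\le\delta(\pi,\operatorname{bd}\Pi_s)\le\max\{h,\|c\|\}$.*

*Proof.* The first inequality is Theorem 2. For the second we may assume $h<+\infty$, and apply Lemma 3(c) to a point of least norm in $\operatorname{bd}H$. □

## 4. Examples and counterexamples

In both examples $n=1$ and $\mathbb R^2$ carries the maximum norm. The first shows that $\Pi_\infty$ must be excluded. The proof uses this exclusion only to obtain $x_0$ in Lemma 1(c).

*Example* 1. Minimize $x$ subject to $x\ge t$, $t=1,2,\dots$. Here $H=\{1\}\times\mathbb R$ and $Z=[-1,1]$, so $h=k=\|c\|=1$ and (iii) holds. Every problem at finite distance has bounded coefficients $a_t^1$ and right-hand sides $b_t^1\to+\infty$, and is therefore inconsistent. Thus $\pi\in\Pi_\infty$ and $\delta(\pi,\operatorname{bd}\Pi_s)=+\infty$.

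The second example uses the problem in [3, Rem. 4]. It shows that Lemma 3(b) can fail where the two boundaries meet, which explains the exceptional case $h=k<\|c\|$.

*Example* 2. Minimize $-x$ subject to $0x\ge1$ and $x\ge1$. As $T$ is finite, $\pi\notin\Pi_\infty$. We have $H=[0,1]\times(-\infty,1]$ and $K=[0,1]\times\mathbb R$. The origin lies on both boundaries, so $h=k=0$.

Let $\delta(\pi_1,\pi)<1$. Then $c^1<0$, while $a_2^1$, $b_1^1$, and $b_2^1$ are positive. If $x$ is feasible for $\pi_1$, the second constraint gives $x>0$, and the first then gives $a_1^1>0$. Hence all of $[x,+\infty)$ is feasible and $\pi_1$ is unbounded. So no such $\pi_1$ is solvable, and Corollary 1 yields $\delta(\pi,\operatorname{bd}\Pi_s)=1$.

## 5. Relation to the earlier proof

The argument in [3] proves the formula separately on $\operatorname{cl}\Pi_s$, on $\operatorname{ext}\Pi_s\cap\operatorname{int}\Pi_c$, and on the inconsistent problems outside $\Pi_\infty$ (Theorems 2, 3, and 4 there), and then adds a general upper bound. It relies on the following results, quoted in [3, Props. 1–4]:

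* the description of $\operatorname{int}\Pi_s$ from [1];
* the description of $\operatorname{bd}\Pi_c$, and the formula for the distance to it, from [2];
* two characterizations of $\operatorname{bd}\Pi_s$ from [4], one inside $\operatorname{int}\Pi_c$ and one on $\operatorname{bd}\Pi_c$.

The last characterization involves the further set $Z^+=\operatorname{conv}(\{a_t:t\in T\}\cup\{c\})$ and the condition $\pi\in\operatorname{cl}(\Pi_c\cap\operatorname{bd}\Pi_c)$.

Several of our ingredients are borrowed. The set $H$ comes from [2], and $Z$ from [3], [4]. The translations $\pi_w$, the comparison of $H$ with a vertical cylinder, and the replacement of $c$ by zero all occur in [3], in the proofs of Theorems 2–4 and Proposition 9. Lemma 2 is a form of [3, Prop. 8], and its interior case is Rådström's cancellation argument [11]. The tests in Lemma 1 are classical in substance; compare [2], [10, Chap. 8], and [14, sect. 27].

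The simplification lies in Lemma 3(b) and in the choice of $w$. The original proof translates to a boundary and then decides, by means of the characterizations above, whether the resulting problem is ill-posed. We instead approach that problem through translates indexed by $\operatorname{ri}K\cap\operatorname{ext}H$, which are solvable by compactness. There is then no need to know whether the limit problem is consistent, so $Z^+$ and the characterizations drop out. Minimizing over the union of the two boundaries removes the need to know which one is nearer, and with it the separate treatment of the regions of $\Pi$.
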